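\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\X}{\mathbb X}
\newcommand{\Prob}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\Ind}{\mathbf 1}
\newcommand{\phin}{\varphi_{\mathrm{in}}}
\newcommand{\phout}{\varphi_{\mathrm{out}}}
\newcommand{\pbar}{\bar\varphi}
\newcommand{\ov}{\operatorname{ov}}
\newcommand{\ent}{\operatorname{ent}}
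\newcommand{\hh}{\mathfrak h}
\newcommand{\ee}{\mathbf e}
\newcommand{\bb}{\mathsf b}
\setlist{itemsep=2pt,topsep=4pt}

\title{\textbf{The optimal exponent for community recovery\\
in the weight-dependent random connection model}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We determine the best possible error exponent for recovering two communities in
the weight-dependent random connection model with preferential attachment
kernel. When the volume and then the intensity $\lambda$ tend to infinity, the
smallest achievable overlap deficit is $\exp[-(D+o(1))\lambda]$, where $D$ is an
explicit Hellinger integral of the two connection profiles. More precisely,
(i) this rate is attained by a single deterministic estimator that sees only
positions and edges; (ii) no estimator has a better exponent, even if it is
given the ages and all the parameters. The result holds in every dimension
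$d\geq1$ and for any two distinct nonincreasing integrable profiles, assortative
or not. Bernard and Lachi\`eze-Rey had obtained, for assortative profiles and
$d\geq2$, a deficit $\exp[-\lambda/(\log\lambda)^{2d+3}]$ with unknown
parameters, and $e^{-c\lambda}$ for some $c>0$ with known parameters. The main
step is a rigidity property: errors on the hidden ages do not reduce the
large-deviation cost of an error on a label.
\end{abstract}

{\bf Keywords:} random connection models, community detection, preferential
attachment, error exponent, large deviations, synchronisation

\section{Introduction}

In a spatial network with heterogeneous degrees, an edge has three competing
explanations: its endpoints are close, one of them is a hub, or they belong to
the same group. The age-dependent random connection model \cite{gracar2019}
describes the first two effects by giving every node a position and an
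\emph{age}. Bernard and Lachi\`eze-Rey \cite{BL} added two hidden communities.
They proved that communities can be detected at every intensity $\lambda$, and
that most labels can be recovered when $\lambda$ is large. Their recovery
theorem \cite[Theorem~2.7]{BL} concerns assortative profiles in dimension
$d\geq2$. It bounds the overlap deficit by $Ce^{-c\lambda}$ when the model is
known, and by $\exp[-\lambda/(\log\lambda)^{2d+3}]$ for a randomised
\emph{agnostic} procedure, which uses neither ages nor parameters. Optimality is
left open there.

Sharp results exist when only one of the two effects is present. Without
geometry, Hellinger-type divergences govern exact recovery \cite{abbesandon} and
the minimax error \cite{zhangzhou}, also with unknown degree parameters
\cite{gao}. With geometry but without weights, Abbe, Baccelli and Sankararaman
\cite{abbe} proved weak recovery at high intensity and a Hellinger lower bound
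for exact recovery. Algorithms reaching such bounds at logarithmic degree were
then found for increasingly general known kernels \cite{GNW,AKL,GJ,HOS}. In those
models, the law of an edge is determined by observed positions and by finitely
many labels. Here it also depends on two continuous hidden ages, which can be
misestimated on events far more likely than the error we are aiming for.

We settle two questions.
\begin{itemize}
\item \emph{What is the optimal exponent, and what must be known to reach it?}
It is the constant $D$ in \eqref{eq:D}, and positions and edges suffice.
\item \emph{Are assortativity and the condition $d\geq2$ needed?} Neither is.
On the line, a graph of bounded range without ages falls into finite pieces and
recovery is impossible. With ages, old nodes carry the labels across the gaps,
even for compactly supported profiles. The corresponding statement for
percolation is due to Gracar and Lees \cite{gracarlees}.
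\end{itemize}

The upper bound has three ingredients. The first is deterministic. In a bounded
region, a macroscopic deviation of the edges has probability $e^{-c\lambda^2}$,
so an error essentially requires two assignments of ages and labels that predict
the same connection probabilities. We show that if they disagree on the label of
one node, their average entropy cost is at least $D$. The ages themselves need
not be determined at this cost. However, a wrong age propagates along the orbit
of a measure-preserving map until it meets a region empty of nodes, and that
region costs at least as much as the wrong age could save.

The second ingredient turns this into a rule that recovers all labels in a cube,
and then removes knowledge of the model by learning it from the whole window.
The third aligns the signs of the cubes. We compare old nodes at every dyadic
scale, and order the cubes along a space-filling curve, so that a single planar
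contour argument covers all dimensions.

Several tools come from earlier work. From \cite{BL} we take the use of degrees
as proxies for ages, voting for old nodes, the triangle identity, and the
rounding of global estimates to finitely many values. Clustering by
common-neighbour counts follows the similarity distance of graph limit theory
\cite{lovasz,ZLZ}. Sign alignment is a synchronisation problem as in
\cite{AMMSS}, and our contour count is the classical analysis of minimum-weight
decoding \cite{DKLP}. The lower bound combines the edge coupling of \cite{abbe}
with the change of measure used in \cite{zhangzhou}.

Section~\ref{sec:model} states the result. Section~\ref{sec:rigidity} proves
rigidity, Section~\ref{sec:recovery} builds the estimator, and
Section~\ref{sec:rates} derives both bounds. Two auxiliary results are proved in
the appendices.

\section{Model and main result}\label{sec:model}
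\subsection{Marked process and observations}
Let $\X=\R^d\times(0,1]\times\{-1,+1\}$, and let $\mu$ be the product of
Lebesgue measure and the uniform law on signs. The nodes form a Poisson process
of intensity $\lambda\mu$. We write $X=(x,u,\sigma)$ and $Y=(y,v,\tau)$ for
position, age and label; nodes with small $u$ are called \emph{old}. Given
$\gamma\in(0,1)$, $\beta>0$ and profiles
$\varphi_+=\phin$, $\varphi_-=\phout$ from $(0,\infty)$ to $[0,1]$, set
\[
g(u,v)=(u\wedge v)^\gamma(u\vee v)^{1-\gamma},\qquad
\kappa_{XY}=\frac{g(u,v)|x-y|^d}{\beta},\qquad
p(X,Y)=\varphi_{\sigma\tau}(\kappa_{XY}).
\]
Given the nodes, each pair is joined independently with probability $p(X,Y)$.
Put $\psi=\varphi_+-\varphi_-$ and $\pbar=(\varphi_++\varphi_-)/2$. Our only
assumption is the following.
\begin{description}
\item[(M)] The profiles are nonincreasing, integrable on $(0,\infty)$, and not
almost everywhere equal.
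\end{description}
Integrability is equivalent to (A0) of \cite{BL}. Their assumption (H) requires
in addition that $\psi\geq0$.

The \emph{unmarked graph} consists of the positions and the edges. It is
observed in $B_n=[-n^{1/d}/2,n^{1/d}/2)^d$, which contains $N_n$ nodes. The
overlap of an estimator $\hat\sigma$ is
$\ov_n=N_n^{-1}|\sum_{X:\,x\in B_n}\sigma_X\hat\sigma_X|$, with $\ov_n=1$ if
$N_n=0$. The deficit $1-\ov_n$ is twice the proportion of errors in the better
of the two orientations.

\subsection{Main result}
Let $\omega_d$ be the volume of the unit ball, and define
\[
\hh(a,a')=1-\sqrt{aa'}-\sqrt{(1-a)(1-a')},\qquad
\delta(t)=\hh\bigl(\phin(t),\phout(t)\bigr),
\]
\begin{equation}\label{eq:D}
D=\frac{\beta\,\omega_d}{1-\gamma}\int_0^\infty\delta(t)\dd t .
\end{equation}
Since $0<\hh(a,a')\leq|a-a'|$ for $a\neq a'$, assumption (M) gives
$0<D<\infty$.

\begin{theorem}[Optimal agnostic recovery]\label{th:main}
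Let $d\geq1$.
\begin{enumerate}
\item \textit{[Unknown ages and parameters.]} There is a sequence of
deterministic estimators, defined from $d$, $n$ and the unmarked graph in $B_n$
alone, with the following property. For every $\gamma\in(0,1)$, $\beta>0$, every
pair of profiles satisfying (M) and every $K<D$, there is $\lambda_0$ such that,
for each $\lambda\geq\lambda_0$,
\[
\Prob\bigl(\ov_n\geq1-e^{-K\lambda}\bigr)\longrightarrow1\qquad(n\to\infty).
\]
\item \textit{[Converse.]} For every such model there are $C,\lambda_0$ such
that, for each $\lambda\geq\lambda_0$, every sequence of estimators, possibly
randomised and using the ages and all parameters, satisfies
\[
\Prob\bigl(\ov_n\leq1-e^{-D\lambda-C\sqrt\lambda}\bigr)\longrightarrow1
\qquad(n\to\infty).
\]
\end{enumerate}
\end{theorem}

For example, if $\phin=a\Ind_{(0,1]}$ and $\phout=a'\Ind_{(0,1]}$ with
$a\neq a'$, the optimal exponent is $\beta\omega_d\hh(a,a')/(1-\gamma)$, whether
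or not the ages and the parameters are revealed.

\subsection{Conventions and elementary properties}
We absorb $\beta$ into the profiles, so that $\beta=1$, and put
$\varphi_\pm(0)=\varphi_\pm(0+)$. We take $0<K<D$. Positive constants $c,C$ may
depend on the model and on previously fixed constants, but not on $\lambda$ or
$n$. The intensity is always assumed large. Palm laws and the Mecke formula are
used as in \cite{lastpenrose}.

Monotone functions have countably many discontinuities. Hence $p$ is continuous
almost everywhere, and there is an interval $(t_1,t_2)$, with $0<t_1<t_2<\infty$,
on which $|\psi|\geq c$. For $a>0$, the scaling
\begin{equation}\label{eq:scaling}
(x,u)\longmapsto(a^{1/d}x,\,u/a)
\end{equation}
preserves $\kappa$ and Lebesgue measure. The degree of a Palm node of age $u$ is
Poisson with mean $\lambda\bar I\Theta(u)$ \cite[Lemma~2.10]{BL}, where
\begin{equation}\label{eq:degree}
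\bar I=\omega_d\int_0^\infty\pbar(t)\dd t,\qquad
\Theta(u)=\int_0^1\frac{\dd v}{g(u,v)}
=\frac1{1-\gamma}+\frac{u^{-\gamma}-1}{\gamma}.
\end{equation}
We also need a truncated version.
\begin{description}
\item[(Deg)] Take a Palm node of age $u$ in a box whose sides are at least
$2\varrho$. The number of its neighbours in the box and within distance
$\varrho$ is Poisson. Its mean is nonincreasing in $u$, at most
$C\lambda u^{-\gamma}$, and at least $c\lambda u^{-\gamma}$ if
$\varrho^d\geq u^{-\gamma}$.
\end{description}
For the lower bound, note that $g(u,v)\leq u^\gamma$, that $\pbar\geq c$ near
zero, and that the box contains an orthant of the ball of radius $\varrho$.

The next lemma says that a change of age cannot imitate a change of label.

\begin{lemma}[Consequences of monotonicity]\label{lem:mono}
For all $r,r'\geq0$,
\[
\sum_{\tau=\pm}\hh\bigl(\varphi_\tau(r),\varphi_{-\tau}(r')\bigr)
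\geq\delta(r)+\delta(r'),\qquad
\sum_{\tau=\pm}|\varphi_\tau(r)-\varphi_{-\tau}(r')|\geq|\psi(r)|.
\]
\end{lemma}
\begin{proof}
Let $\Phi_\pm=(\sqrt{\varphi_\pm},\sqrt{1-\varphi_\pm})$. In the first
inequality, the left side minus the right side is
$(\Phi_+(r)-\Phi_+(r'))\cdot(\Phi_-(r)-\Phi_-(r'))$. In each coordinate the two
factors have the same sign. For the second inequality, the numbers
$a_\pm=\varphi_\pm(r)-\varphi_\pm(r')$ have the same sign, and the two terms are
$|\psi(r)+a_-|$ and $|\psi(r)-a_+|$. One of them is at least $|\psi(r)|$.
\end{proof}

\section{Rigidity of labels under hidden ages}\label{sec:rigidity}
This section contains no randomness. It studies the continuum limit of two
assignments of ages and labels to the same positions.

\subsection{Couplings of finite cost}
Let $\Omega=\{(X,X')\in\X^2:x=x'\}$, with points $\xi=(X,X')$ and
$\zeta=(Y,Y')$. A measure $\pi$ on $\Omega$ is \emph{compatible} if
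\begin{equation}\label{eq:compatible}
p(X,Y)=p(X',Y')
\end{equation}
for $\pi\otimes\pi$-almost every $(\xi,\zeta)$. The set $\Omega_1$ of those
$\xi$ for which \eqref{eq:compatible} holds for $\pi$-almost every $\zeta$ then
has full measure.

Put $\ent(z|a)=z\log(z/a)-z+a\geq0$. Set $H(\nu|m)=\int\ent(f|1)\dd m$ if
$\nu=fm$, and $H(\nu|m)=\infty$ if $\nu$ has no density. By Jensen's inequality,
forgetting a coordinate does not increase $H$. A \emph{coupling of finite cost}
is a compatible measure whose marginals $f\mu$ and $f'\mu$ satisfy
$H(f\mu|\mu)+H(f'\mu|\mu)<\infty$.

Vague convergence always refers to the spaces in which ages range over $[0,1]$,
so that spatially bounded sets are relatively compact. If the marginals of a
vague limit have densities with respect to $\mu$, both sides of
\eqref{eq:compatible} are bounded and almost everywhere continuous for the
limiting product measure. Their local integrals therefore pass to the limit.
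We write $\ee$ for the first basis vector and $x_1=x\cdot\ee$.

\begin{lemma}[Behaviour at infinity]\label{lem:infinity}
For every coupling $\pi$ of finite cost there is a sign $s(\pi)$ such that,
along any sequence in $\Omega_1$ with $x_1\to+\infty$, we have $u'/u\to1$ and
eventually $\sigma'=s(\pi)\sigma$.
\end{lemma}
\begin{proof}
Let $\Delta_\pm$ be the image of $\mu$ under
$(x,u,\sigma)\mapsto((x,u,\sigma),(x,u,\pm\sigma))$. We first show that these
are the only compatible measures with both marginals $\mu$. For such a measure,
integrating \eqref{eq:compatible} in $\zeta$ gives $\Theta(u)=\Theta(u')$, so
$u=u'$ almost everywhere. Then $\sigma\sigma'=\tau\tau'$ for almost every pair
with $\kappa_{XY}\in(t_1,t_2)$. Every $(x,u)$ has a neighbourhood on which this
condition on $\kappa$ holds for all $(y,v)$ in some nonempty open set. Thus
$\sigma\sigma'$ is locally almost everywhere constant, and hence almost
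everywhere constant by connectedness.

Let $\pi_z$ be $\pi$ translated by $-z$. Since the entropies are finite, the
marginal densities of $\pi_z$ tend to $1$ in $L^1$ on bounded sets as
$|z|\to\infty$. The family is therefore relatively compact, with limit points in
$\{\Delta_+,\Delta_-\}$. Fix a nonnegative $\chi\in C_c(\R^d)$ of integral one.
The function
\begin{equation}\label{eq:sign}
z\longmapsto\int\chi(x)\,\sigma\sigma'\dd\pi_z
\end{equation}
is continuous and its modulus tends to $1$. It thus has a constant sign $s(\pi)$
on some half-space $\{z_1>b\}$, and $\pi_z\to\Delta_{s(\pi)}$ as
$z_1\to+\infty$. After reversing the primed labels if necessary, assume that
$s(\pi)=+1$.

Let $\xi_k=(X_k,X_k')$ be a sequence as in the statement. Passing to a
subsequence, and exchanging the two components if necessary, we may assume that
the labels $\sigma,\sigma'$ are constant and that $u_k'/u_k\to a\in[0,1]$. Fix
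$t>0$ and a sign $\tau$, and let $z_k=x_k+(t/u_k^\gamma)^{1/d}\ee$. As
$\pi_{z_k}\to\Delta_+$, there are points $\zeta_k$ satisfying
\eqref{eq:compatible} with $\xi_k$, with both labels equal to $\tau$, and with
$y_k-z_k\to0$ and $v_k,v_k'\to1$. The bounds $v\leq g(u,v)/u^\gamma\leq1$ give
$\kappa_{X_kY_k}\to t$ and $\kappa_{X_k'Y_k'}\to a^\gamma t$. Hence, for both
signs $\tau$ and all but countably many $t$,
\[
\varphi_{\sigma\tau}(t)=\varphi_{\sigma'\tau}(a^\gamma t).
\]
Sum over $\tau$ and integrate in $t$. Since $0<\int\pbar<\infty$, we get $a=1$.
Since $\psi\neq0$, it follows that $\sigma=\sigma'$.
\end{proof}

\subsection{Propagation of ages along orbits}
Choose a sign $s_*$ and $0<\alpha<\varphi_{s_*}(0)$, and put
$t=\sup\{r:\varphi_{s_*}(r)>\alpha\}\in(0,\infty)$. We call such a $t$ a
\emph{threshold}. The supremum of all thresholds is $\sup\{r:\pbar(r)>0\}$.
Define
\[
T(x,u,\sigma)=\bigl(x+(t/u)^{1/d}\ee,\ u,\ s_*\sigma\bigr).
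\]
This bijection preserves $\mu$. The pair $X,TX$ has $\kappa=t$ and label product
$s_*$. For $b\in\R$, the half-space $\X_b=\{x_1>b\}$ is the disjoint union of
the sets $T^jF$, $j\geq0$, where
\[
F=\{X\in\X:\ b<x_1\leq b+(t/u)^{1/d}\}.
\]

\begin{lemma}[A wrong age requires a hole]\label{lem:orbit}
Let $\pi$ be a coupling of finite cost with $\sigma=\sigma'$ almost everywhere on
$\{x_1>b\}$. There is a Borel set $G\subset\X_b$ such that:
\begin{enumerate}[label=(\roman*)]
\item $f>0$ on $G$, and $X=X'$ for $\pi$-almost every $\xi$ with $X\in G$ or
$X'\in G$;
\item for $\mu$-almost every $Z\in\X_b\setminus G$, each of $f$ and $f'$
vanishes somewhere on $(T^jZ)_{j\geq0}$.
\end{enumerate}
In particular, $\mu(F\setminus G)\leq\mu(f=0)<\infty$.
\end{lemma}
\begin{proof}
Let $\Sigma$ be the support of $\pi$ in $\{\xi\in\Omega:x_1>b\}$. On $\Sigma$ we
have $\sigma=\sigma'$. For $\xi,\zeta\in\Sigma$ with $\sigma\tau=s_*$,
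\begin{equation}\label{eq:order}
(\kappa_{XY}-t)(\kappa_{X'Y'}-t)\geq0 .
\end{equation}
Otherwise exactly one side of \eqref{eq:compatible} would exceed $\alpha$
throughout a neighbourhood of $(\xi,\zeta)$.

Call $\xi\in\Sigma$ \emph{movable} if it is a limit of points of $\Sigma$ with
first component $(x+h\ee,u,\sigma)$, both along a sequence $h\downarrow0$ and
along a sequence $h\uparrow0$, and if the same holds for the second component.
Almost every point of $\Sigma$ is movable. Indeed, for a compact interval
$J\subset(0,1]$ with rational endpoints, the set
$A_J=\{X:(X,X')\in\Sigma\text{ for some }X'\text{ with }u'\in J\}$ is closed in
$\X_b$. On each line parallel to $\ee$, only countably many points of $A_J$ are
isolated from one side. These points form a Borel set, which is $\mu$-null by
Fubini's theorem and hence null for the first marginal. Discard these sets for
all $J$, let $J$ shrink to $u'$, and repeat for the second component.

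Let $\Omega_0\subset\Sigma\cap\Omega_1$ be a $\sigma$-compact set of movable
points, of full measure in $\{x_1>b\}$, on which $f(X)f'(X')>0$. For
$\xi,\zeta\in\Omega_0$,
\begin{equation}\label{eq:step}
Y=TX\ \Longrightarrow\ g(u',v')=u,\qquad
Y'=TX'\ \Longrightarrow\ g(u,v)=u' .
\end{equation}
To see the first implication, move $X$ in either direction. This makes
$\kappa_{XY}$ strictly smaller or strictly larger than $t$, so \eqref{eq:order}
gives $\kappa_{X'Y'}=t$ in the limit. Now use $|x-y|^d=t/u$. The second
implication is symmetric.

Let $P,P'$ be the two projections of $\Omega_0$. Let $G$ be the set of $Z\in P$
such that every point of $\Omega_0$ with a component equal to $Z$ is $(Z,Z)$.
This set is Borel, because the off-diagonal part of $\Omega_0$ is
$\sigma$-compact, and it satisfies (i).

Suppose that $Z$ has age $w$ and that its whole forward orbit lies in $P$.
Choose $(T^jZ,Z_j')\in\Omega_0$, and let $w_j$ be the age of $Z_j'$. By
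\eqref{eq:step}, $g(w_j,w_{j+1})=w$ for all $j$. As $g$ is symmetric and
strictly increasing in each variable, $w_{j+2}=w_j$. But $w_j\to w$ by
Lemma~\ref{lem:infinity}, so $w_j=w$ for all $j$. In particular
$(Z,Z)$ and $(TZ,TZ)$ belong to $\Omega_0$. The two implications in
\eqref{eq:step}, with $\zeta=(TZ,TZ)$, now show that $Z\in G$. The same argument
applies if the orbit lies in $P'$.

Thus the orbit of any $Z\in\X_b\setminus G$ meets both $\X_b\setminus P$ and
$\X_b\setminus P'$. On these sets $f$ and $f'$, respectively, vanish almost
everywhere. Since $T$ preserves $\mu$, this proves (ii). The last assertion
follows from (ii) and $\mu(f=0)\leq H(f\mu|\mu)$.
\end{proof}

\begin{lemma}[The two ends agree]\label{lem:ends}
Lemma~\ref{lem:infinity} also holds as $x_1\to-\infty$, with the same sign
$s(\pi)$.
\end{lemma}
\begin{proof}
By reflection, it holds with some sign. If $d\geq2$, the exterior of a ball is
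connected, and \eqref{eq:sign} shows that the signs agree.

Let $d=1$, and suppose that $\sigma'=\sigma$ on $\{x>b\}$ and $\sigma'=-\sigma$
on $\{x<-b\}$, almost everywhere. Fix $t_0\in(t_1,t_2)$ and a threshold $t>t_0$.
Lemma~\ref{lem:orbit} gives a set $G$ on the right. After reflection and
reversal of the primed labels, it gives a set $G^-$ on the left. By (i) and
compatibility, $\psi(\kappa_{XY})=0$ for almost every $(X,Y)\in G\times G^-$.

Let $A$ be a small rectangle around $(x,u)=(t_0/2,1)$, with both labels. Choose
it so that $u>1/2$ and $0<xu<t$ on $A$, and so that $\kappa\in(t_1,t_2)$ between
$A$ and its mirror image. The images $A_k$ of $A$ under
$(x,u)\mapsto(2^kx,2^{-k}u)$ are disjoint, have equal measure, and lie in $F$
for large $k$. As $\mu(F\setminus G)<\infty$, the set $A_k\cap G$ has positive
measure for all large $k$. The same holds for the mirror image of $A_k$ and
$G^-$. But $\psi(\kappa)\neq0$ between these two sets by scale invariance, a
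contradiction.
\end{proof}

\subsection{The cost of a wrong label}
We now add one distinguished node $O\in\X$, and mark every other node by the
indicator of its edge to $O$. The reference measure on $\X\times\{0,1\}$ is
\[
m_O(\dd Y,\{1\})=p(O,Y)\,\mu(\dd Y),\qquad
m_O(\dd Y,\{0\})=(1-p(O,Y))\,\mu(\dd Y).
\]

\begin{proposition}[Rigidity]\label{prop:rigidity}
Consider a measure on $\Omega\times\{0,1\}$ whose projection $\pi$ on $\Omega$
is compatible. Let $\nu,\nu'$ be its images under $(X,X',a)\mapsto(X,a)$ and
$(X,X',a)\mapsto(X',a)$. If $(O,O')\in\Omega$ and
\[
H(\nu|m_O)+H(\nu'|m_{O'})<2D,
\]
then $\pi$ has finite cost and $\sigma_{O'}=s(\pi)\sigma_O$.
\end{proposition}
\begin{proof}
Finite cost follows by forgetting the edge mark. Reversing all primed labels,
including that of $O'$, preserves the hypotheses. We may therefore assume that
$s(\pi)=+1$ and, for a contradiction, that $\sigma_{O'}=-\sigma_O$.

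Write the sum of the two entropies as $\int\mathsf c\dd\mu$, where
$\mathsf c\geq0$ is obtained by summing over the edge mark. Each entropy
contributes $1$ to $\mathsf c$ wherever the corresponding density $f$ or $f'$
vanishes. Let $o$ be the position of $O$. Let $b$ be the larger of $o_1$ and the
essential supremum of $x_1$ on $\{\sigma\neq\sigma'\}$; it is finite by
Lemma~\ref{lem:infinity}. We claim that
\begin{equation}\label{eq:half}
\int_{\X_b}\mathsf c\dd\mu\geq D .
\end{equation}
By Lemma~\ref{lem:ends} and reflection, the same bound then holds on a
half-space $\{x_1<b'\}$ with $b'\leq o_1$. The two half-spaces are disjoint,
which contradicts the hypothesis.

Fix a threshold $t$ and $\epsilon>0$, and take $G$ from Lemma~\ref{lem:orbit}.
If $b=o_1$, let $(Z,Z')=(O,O')$. Otherwise choose $(Z,Z')\in\Omega_1$ with
opposite labels and $b-\epsilon<z_1\leq b$. For almost every $Y\in F$,
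\begin{equation}\label{eq:charge}
\sum_{j\geq0}\mathsf c(T^jY)\geq2\,\hh\bigl(p(Z,Y),p(Z',Y)\bigr).
\end{equation}
There are three cases. If $Y\notin G$, the left side is at least $2$ by (ii),
whereas $\hh\leq1$. If $Y\in G$ and $b>o_1$, the right side vanishes by (i) and
the definition of $\Omega_1$. If $Y\in G$ and $b=o_1$, use that $\nu=\nu'$ on
$G\times\{0,1\}$ by (i). Summing the inequality
\[
\ent(z|a)+\ent(z|a')=2\ent(z|\sqrt{aa'})+(\sqrt a-\sqrt{a'})^2
\geq(\sqrt a-\sqrt{a'})^2
\]
over the edge mark shows that the term $j=0$ alone gives \eqref{eq:charge}.

Integrate \eqref{eq:charge} over $F$. Averaging over the label of $Y$ and
applying Lemma~\ref{lem:mono}, we obtain
\[
\int_{\X_b}\mathsf c\dd\mu\geq
\int_F\bigl[\delta(\kappa_{ZY})+\delta(\kappa_{Z'Y})\bigr]\,\mu(\dd Y).
\]
Let $w$ be the age of $Z$. For $v\leq w$ we have $g(w,v)\geq v$, so $F$ contains
every $Y$ with $v\leq w$, $\kappa_{ZY}\leq t$ and $y_1-z_1>\epsilon$. The
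scaling \eqref{eq:scaling} with $a=w\leq1$ gives
\[
\int_F\delta(\kappa_{ZY})\,\mu(\dd Y)\geq
\int_0^1\int_{y_1>\epsilon}(\delta\Ind_{[0,t]})(v^\gamma|y|^d)\dd y\dd v
\xrightarrow[\epsilon\to0]{}
\frac{\omega_d}{2(1-\gamma)}\int_0^t\delta(r)\dd r .
\]
The same bound holds for $Z'$. Taking the supremum over thresholds proves
\eqref{eq:half}.
\end{proof}

\section{Recovery}\label{sec:recovery}
We first construct local rules for a known model. They serve only to bound a
Bayes risk, so their constants may depend on the model in a noneffective way.
The agnostic estimator is defined in Sections~\ref{sec:calibration}
to~\ref{sec:estimator}.

\subsection{Known model: comparing two nodes}

\begin{proposition}[Pair error]\label{prop:pair}
Fix $K<D$, $u_0\in(0,1)$ and $\ell>0$. There are $L,C$ such that, for large
$\lambda$, some rule based on the unmarked graph in $[-L,L]^d$ with two
distinguished nodes returns the product of their labels with error probability
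at most $Ce^{-K\lambda}$. This holds under the Palm law at any two nodes of
$[-\ell,\ell]^d\times[u_0,1]\times\{\pm1\}$.
\end{proposition}
\begin{proof}
For $\mathbf O=(O_1,O_2)$, define $m_{\mathbf O}$ on $\X\times\{0,1\}^2$ like
$m_O$, with independent edge marks to $O_1$ and $O_2$. For Radon measures we
have the usual variational formula
\begin{equation}\label{eq:variational}
H(\nu|m)=\sup_{h\in C_c}\Bigl\{\int h\dd\nu-\int(e^h-1)\dd m\Bigr\}.
\end{equation}
For bounded measurable $h$ of compact support, it follows by taking truncations
of $\log(\mathrm d\nu/\mathrm dm)$, or large multiples of the indicator of an
$m$-null set. One then approximates $h$ boundedly in $L^1(\nu+m)$.

Fix a sequence $(h_i)$ in $C_c$ that approximates every element of $C_c$
uniformly, with supports in a common compact set. Let it also contain, for each
compact set, a nonnegative function equal to $1$ there. Let $L_j\geq\ell$ be
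such that $h_1,\dots,h_j$ vanish outside $[-L_j,L_j]^d$.

Consider an assignment of ages and labels to the nodes of $[-L_j,L_j]^d$ that
gives ages at least $u_0$ to the distinguished pair $\mathbf O$. Let $\nu$ be
$\lambda^{-1}$ times the counting measure of the other nodes, with their
assigned marks and their observed edges to $\mathbf O$. The assignment is a
\emph{$j$-explanation} if
\begin{gather}
\int h_i\dd\nu-\int(e^{h_i}-1)\dd m_{\mathbf O}\leq K\qquad(i\leq j),
\label{eq:expl1}\\
\Bigl|\sum_{X\in S,\,Y\in S',\,X\neq Y}
\bigl(\Ind_{\{X\sim Y\}}-p(X,Y)\bigr)\Bigr|\leq\lambda^2/j
\label{eq:expl2}
\end{gather}
for all sets $S,S'$ of undistinguished nodes.

For the true assignment, $\lambda\nu$ is a Poisson process of intensity
$\lambda m_{\mathbf O}$ in the cube. By the exponential Markov inequality, each
condition in \eqref{eq:expl1} fails with probability at most $e^{-K\lambda}$.
The number $N$ of nodes is at most $C_j\lambda$, except with probability
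$e^{-K\lambda}/2$. Given such nodes, Hoeffding's inequality bounds the failure
probability of \eqref{eq:expl2} by $2\cdot4^Ne^{-c_j\lambda^2}$. For fixed $j$
and large $\lambda$, the truth is therefore a $j$-explanation with probability
at least $1-(j+1)e^{-K\lambda}$.

We claim that there is $j$ such that, for all $\lambda\geq j$, any two
$j$-explanations of one graph give the same product of distinguished labels.
Otherwise, for each $j$, take $\lambda_j\geq j$ and two explanations with
different products. Place mass $\lambda_j^{-1}$ at each undistinguished node,
recording both assignments and its two edge marks. This is a measure on
$\Omega\times\{0,1\}^2$; let $\pi_j$ be its projection on $\Omega$. By
\eqref{eq:expl1}, the masses of compact sets stay bounded. Along a subsequence,
the measures converge vaguely and the distinguished pairs converge to some
$\mathbf O,\mathbf O'$.

The integrals against $m_{\mathbf O}$ are continuous in $\mathbf O$ by dominated
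convergence. Hence \eqref{eq:variational} shows that the two marked marginals of
the limit have entropy at most $K$ relative to $m_{\mathbf O}$ and
$m_{\mathbf O'}$. Next, let $\chi_1,\chi_2\in C_c$ take values in $[0,1]$.
Apply \eqref{eq:expl2} to their superlevel sets for both explanations, subtract,
and integrate over the levels. This gives
\[
\Bigl|\iint\chi_1(\xi)\chi_2(\zeta)\bigl(p(X,Y)-p(X',Y')\bigr)
\dd\pi_j\dd\pi_j\Bigr|\leq\frac2j+O(\lambda_j^{-1}),
\]
where the last term accounts for the diagonal. The limit $\pi$ is thus
compatible. Forget either edge mark and apply Proposition~\ref{prop:rigidity}.
We get $\sigma_{O_i'}=s(\pi)\sigma_{O_i}$ for $i=1,2$, so the two products
agree. This contradiction proves the claim.

With this $j$, answer $+1$ if some $j$-explanation has product $+1$, and $-1$
otherwise. The decision set is a projection of a Borel set, hence universally
measurable. The answer is correct whenever the truth is a $j$-explanation.
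\end{proof}

\subsection{Known model: all labels in a cube}
For a very old node, the informative neighbours may all lie outside any fixed
window. We classify such nodes by a vote.

\begin{proposition}[Local exact recovery]\label{prop:cube}
Fix $K<D$. For large $\lambda$, some rule based on the unmarked graph in
$\mathcal W=[-e^{2D\lambda},e^{2D\lambda}]^d$ recovers all labels in
$Q_0=[-\lambda,\lambda]^d$, up to a common sign, with probability at least
$1-e^{-K\lambda}$.
\end{proposition}
\begin{proof}
Degrees are counted in $\mathcal W$. Let $U$ be the smallest age in $Q_0$, with
$U=1$ if $Q_0$ is empty. Since $\Prob(U\leq u)\leq\lambda|Q_0|u$ for $u<1$, we
have $\E U^{-\gamma}\leq\lambda^C$ and
$\Prob(U<e^{-D\lambda})\leq\lambda^Ce^{-D\lambda}$.

\emph{Votes.} Describe a neighbour $Y$ of a Palm node $X$ by
$r=u^\gamma|y-x|^d$, its age $v$, and the sign $s=\sigma_X\sigma_Y$. The
neighbours form a Poisson process of intensity $\lambda u^{-\gamma}\mathsf n_u$,
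where
\[
\mathsf n_u(\dd r,\dd v,\{s\})
=\tfrac12\omega_d\,\varphi_s\bigl(r\,g(u,v)/u^\gamma\bigr)\dd r\dd v .
\]
Define $\mathsf n_0$ with argument $rv^{1-\gamma}$; its mass is
$\bar I/\gamma$. The two measures agree on $\{v>u\}$, and both give mass
$O(u^\gamma)$ to $\{v\leq u\}$. Thus $\mathsf n_u\to\mathsf n_0$ in total
variation.

There is $r_0>0$ with $\chi:=\int_{\{r\leq r_0\}}s\dd\mathsf n_0\neq0$.
Otherwise $\int_0^1\psi(rv^{1-\gamma})\dd v$ would vanish for all $r$, so
$\int_0^a\psi(v^{1-\gamma})\dd v$ would vanish for all $a$, contradicting (M).
Choose $\epsilon\in(0,1/2)$ such that
$\mathcal E=\{|r/r_0-1|\leq\epsilon\}\cup\{v\leq\epsilon\}$ has
$\mathsf n_0(\mathcal E)\leq|\chi|/4$.

Let $x\in Q_0$ and $e^{-D\lambda}\leq u\leq u_1$, with $u_1$ small. Any fixed
range of $r$ lies within $\mathcal W$ for large $\lambda$. By Chernoff's bound,
after division by $\lambda u^{-\gamma}$,
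\begin{itemize}
\item the degree is within $\epsilon\bar I/\gamma$ of $\bar I/\gamma$,
\item the sum of $s$ over neighbours with $r\leq r_0$ is within $|\chi|/4$ of
$\chi$,
\item the number of neighbours in $\mathcal E$ is at most $|\chi|/2$,
\end{itemize}
except with probability $Ce^{-c\lambda u^{-\gamma}}$, where $c$ does not depend
on $u_1$. Fix $u_1\leq\epsilon$ with $cu_1^{-\gamma}\geq D$. On these three
events, the sum of the labels of the neighbours satisfying
\begin{equation}\label{eq:voters}
|y-x|^d\leq\gamma r_0\deg(X)/(\lambda\bar I)
\end{equation}
has the sign of $\sigma_X\chi$, even if an arbitrary set of neighbours of age at
most $\epsilon$ is omitted.

\emph{Light nodes.} Call a node \emph{light} if its degree is at most
$\theta\lambda$, and \emph{heavy} otherwise. Tile space by cubes of side $\ell$.
Choose $\theta$ large, then $u_0$ small, then $\ell$ large, so that each of the
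following has probability at most $e^{-(2d+1)D\lambda}$ in $\frac12\mathcal W$:
a Palm node of age at least $u_1$ is heavy; a Palm node of age below $u_0$ is
light; a given tile has no node of age at least $u_1$. By a union bound, none of
these occurs in $\frac12\mathcal W$, except with probability
$\lambda^Ce^{-D\lambda}$.

Fix $K'\in(K,D)$, and use the rule of Proposition~\ref{prop:pair} for
$(K',u_0,2\ell)$, centred at the first node of each ordered pair. Select one
light node in each tile. Label the selected nodes by successive comparisons
along coordinatewise monotone paths of tiles from the origin. Label every other
light node by comparison with the selected node of its tile. Finally, label each
heavy node of $Q_0$ by the vote of its light neighbours satisfying
\eqref{eq:voters}, multiplied by the sign of $\chi$.

\emph{Errors.} Outside the exceptional events above, every comparison that is
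used concerns two nodes of age at least $u_0$ in
\[
Q_1=[-\rho,\rho]^d\subset\tfrac12\mathcal W,\qquad
\rho=2\lambda+(2r_0U^{-\gamma})^{1/d}.
\]
Call an ordered pair of nodes of age at least $u_0$, at $\ell_\infty$ distance at
most $2\ell$, \emph{faulty} if the rule errs on it. By Mecke's formula, the mean
number of faulty pairs with first node in a deterministic set $A$ is at most
$C\lambda^2|A|e^{-K'\lambda}$. The faulty pairs with first node outside
$[-2\lambda,2\lambda]^d$ are determined by the graph outside $Q_0$, so they are
independent of $U$. The probability of a faulty pair in $Q_1$ is therefore at
most $C\lambda^2e^{-K'\lambda}\E|Q_1|\leq\lambda^Ce^{-K'\lambda}$. If there is
none, all labels in $Q_0$ are correct up to a common sign. The total failure
probability is at most $\lambda^Ce^{-K'\lambda}\leq e^{-K\lambda}$.
\end{proof}

\subsection{Unknown model: calibration}\label{sec:calibration}
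We extract three quantities from the whole window. The first is
$\Lambda=\lfloor N_n/n\rfloor$.

The second is a local rule. Let $\mathcal M_\Lambda$ be the set of models
$\vartheta'=(\lambda',\gamma',\varphi'_+,\varphi'_-)$ with
$\lambda'\in[\Lambda,\Lambda+1]$, $\gamma'\in[0,1]$ and nonincreasing profiles
valued in $[0,1]$, not necessarily integrable. Profiles are identified when they
agree almost everywhere, and converge when they converge at the continuity
points of the limit. By Helly's theorem, $\mathcal M_\Lambda$ is compact and
metrisable. The law of positions, labels and edges in a bounded window is
continuous in $\vartheta'$ for total variation: couple the nodes and the edge
variables, and use dominated convergence.

\begin{lemma}[Identifiability]\label{lem:ident}
Let $\vartheta,\vartheta'\in\mathcal M_\Lambda$, where $\vartheta$ satisfies (M)
and has $\gamma\in(0,1)$. If their infinite unmarked graphs have the same law,
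then $\vartheta'=\vartheta$.
\end{lemma}
The proof is in Appendix~\ref{app:ident}. Fix a countable $\pi$-system $(A_i)$
of local events generating the sigma-field of the unmarked graph. Let
$\widehat P_n(A_i)$ be the frequency of $A_i$ among its integer translates
observable in $B_n$, or zero if there are none. Let $\hat\vartheta_n$ minimise
\[
\sum_i2^{-i}\bigl|\widehat P_n(A_i)-\Prob_{\vartheta'}(A_i)\bigr|
\]
over the first $n$ terms $\vartheta'$ of a fixed dense sequence in
$\mathcal M_\Lambda$.

Measure distances between models by the total variation of the laws above in
$[-e^{\Lambda^2},e^{\Lambda^2}]^d$, and fix a finite $e^{-\Lambda^2}$-net of
$\mathcal M_\Lambda$. Each model of the net has a Bayes rule: given the unmarked
graph in that cube, it returns the most probable labelling, up to sign, of the
nodes in $[-\Lambda/2,\Lambda/2]^d$. Let $\mathcal R_\Lambda$ be this finite
family of rules, and let $\mathsf r$ be the rule of the net element nearest to
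$\hat\vartheta_n$.

The third quantity is a second estimate of $\gamma$, accurate enough to be used
at all scales. If $\Delta_n$ is the $\lceil\Lambda\sqrt n\rceil$-th largest
degree in $B_n$, set
$\tilde\gamma=2\lfloor\log(\Delta_n/\Lambda)\rfloor/\log n$.

\begin{proposition}[Accuracy of the calibration]\label{prop:calibration}
Fix $K<D$. For large $\lambda$, with probability tending to one as $n\to\infty$,
\begin{equation}\label{eq:accurate}
\Lambda\leq\lambda\leq\Lambda+1,\qquad
\operatorname{risk}(\mathsf r)\leq2e^{-K\lambda},\qquad
|\tilde\gamma-\gamma|\leq C/\log n,
\end{equation}
where $\operatorname{risk}$ denotes the failure probability of a fixed rule
under the true model.
\end{proposition}
\begin{proof}
The first assertion follows from $N_n/n\to\lambda$. Fix one of the at most two
values of $\Lambda$ it allows, so that the true model $\vartheta$ lies in
$\mathcal M_\Lambda$. Distant translates of $A_i$ are independent, so
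$\widehat P_n(A_i)\to\Prob_\vartheta(A_i)$ in probability. The minimum defining
$\hat\vartheta_n$ therefore tends to zero. Compactness, continuity and
Lemma~\ref{lem:ident} give $\hat\vartheta_n\to\vartheta$ in probability.

With probability tending to one, the selected net element is then within
$2e^{-\Lambda^2}$ of $\vartheta$. In that case the risk of its Bayes rule under
$\vartheta$ exceeds the optimal risk by at most $4e^{-\Lambda^2}$. The optimal
risk is at most $e^{-K\lambda}$ by Proposition~\ref{prop:cube}.

Finally, by (Deg), \eqref{eq:degree} and Chernoff's bound, the following hold
with probability tending to one. More than $\lceil\Lambda\sqrt n\rceil$ nodes
have age at most $2n^{-1/2}$, and all of them have degree at least
$c\lambda n^{\gamma/2}$. Fewer than $\Lambda\sqrt n$ nodes have age at most
$n^{-1/2}/2$, and all other nodes have degree at most $C\lambda n^{\gamma/2}$.
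Hence $c\leq\Delta_n/(\lambda n^{\gamma/2})\leq C$, which gives the last
assertion.
\end{proof}

At fixed $\lambda$, the number of possible triples
$(\Lambda,\mathsf r,\tilde\gamma)$ satisfying \eqref{eq:accurate} is bounded in
$n$. By a union bound, it suffices to analyse the estimator for a
\emph{deterministic} triple of this kind, with bounds uniform in the triple. We
do so from now on.

\subsection{Comparing old nodes at every scale}\label{sec:coarse}
Subdivide $B_n$ dyadically until the side length falls in
$[\Lambda/6,\Lambda/3)$. The smallest cubes are the \emph{leaves} and have level
$0$. A cube of level $j\geq1$ has $\bb=2^d$ children of level $j-1$. Put
\[
M=\log\Lambda,\qquad\varepsilon=e^{-\sqrt M}.
\]
For a cube $Q$ of volume $V$, let $Q^*\subset B_n$ be the union of $Q$ and the
cubes of its level that touch it. For a node $X$ in $Q^*$, let $\deg_Q(X)$ count
its neighbours in $Q^*$ within distance $\varepsilon V^{1/d}$. Define
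\[
\tilde w_X=V\bigl(\deg_Q(X)/\Lambda\bigr)^{-1/\tilde\gamma},\qquad
S=\{X:M\leq\tilde w_X\leq M^3\},\qquad
S^+=\{X:M^{1/2}\leq\tilde w_X\leq M^4\}.
\]
Here $\tilde w_X$ is a rough estimate of $Vu$. Let $N(X,Y)$ be the number of
common neighbours of $X$ and $Y$ in $S^+$. Call $X,Y\in S$ \emph{similar} if
\[
|N(X,Z)-N(Y,Z)|\leq\sqrt\varepsilon\,\Lambda
\qquad\text{for all }Z\in S^+\setminus\{X,Y\}.
\]
The \emph{clusters} of $Q$ are the connected components of $S$ for this
relation. The \emph{representative} $X_Q$ is the lexicographically first node of
$Q$ with $\tilde w_X\in[M^{3/2},M^{5/2}]$, or the first node of $Q$ if there is
no such node.

\begin{proposition}[Reliability of clusters]\label{prop:coarse}
For large $\lambda$ and then large $n$, each cube $Q$ can be declared good or
bad, according to the marked graph in $Q^*$, in such a way that:
\begin{enumerate}[label=(\roman*)]
\item if $Q$ and $Q'$ are good, and $Q'$ is a child of $Q$ or a touching cube of
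the same level, then $X_Q$ and $X_{Q'}$ exist, and they lie in one cluster of
$Q$ if and only if their labels agree;
\item any $k$ distinct cubes, of arbitrary levels, are all bad with probability
at most $e^{-k\lambda^{1/4}}$.
\end{enumerate}
\end{proposition}
The proof is in Appendix~\ref{app:coarse}.

\subsection{The estimator}\label{sec:estimator}
Order the cubes of each level along the $d$-dimensional Hilbert curve
\cite{butz}, or from left to right if $d=1$. We use two properties of this
order: consecutive cubes touch, and the children of cube number $i$ have numbers
$\bb i,\dots,\bb i+\bb-1$.

Let $\mathbb G$ be the graph whose vertices are all the cubes, with a
\emph{link} from each cube to each of its children and to its successor in its
level. Links between two leaves are \emph{bottom links} and have weight
$W=\lceil\Lambda^{7/8}\rceil$. The others are \emph{upper links} and have
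weight $1$.

\begin{definition}[Agnostic estimator]\label{def:estimator}
Compute $(\Lambda,\mathsf r,\tilde\gamma)$ and the representatives.
\begin{enumerate}
\item Apply $\mathsf r$ at the centre of every leaf $Q$ for which its
observation cube lies in $B_n$. This gives an estimate $y_X$ of
$\sigma_X\sigma_{X_Q}$ for each node $X$ of $Q$, and an estimate $y_{QQ'}$ of
$\sigma_{X_Q}\sigma_{X_{Q'}}$ for the successor $Q'$ of $Q$.
\item For an upper link from $Q$ to $Q'$, set $y_{QQ'}=+1$ if $X_Q$ and $X_{Q'}$
lie in one cluster of $Q$, and $y_{QQ'}=-1$ otherwise.
\item Choose signs $\hat s_Q$ minimising the total weight of the links with
$\hat s_Q\hat s_{Q'}\neq y_{QQ'}$.
\item Return $\hat\sigma_X=\hat s_Qy_X$ for each node $X$ of each leaf $Q$.
\end{enumerate}
Ties are resolved in a fixed order, and any sign left undefined by these
instructions is $+1$.
\end{definition}

\section{Sharp rates for the overlap deficit}\label{sec:rates}
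\subsection{Upper bound}
Let $s_Q=\sigma_{X_Q}$, with $s_Q=1$ for an empty cube. A link is \emph{wrong}
if $y_{QQ'}\neq s_Qs_{Q'}$. A \emph{bond} is a minimal nonempty edge cut of
$\mathbb G$. Every edge cut is a disjoint union of bonds, and the bonds of a
connected plane graph are the cycles of its dual
\cite[Sections~1.9 and~4.6]{diestel}.

\begin{lemma}[Counting contours]\label{lem:bonds}
A given bottom link belongs to at most $3^m$ bonds of size $m$. One side of each
such bond contains at most $2\bb^m$ leaves.
\end{lemma}
\begin{proof}
Draw each level as a horizontal path. This embeds $\mathbb G$ in the plane. The
inner faces are triangles or quadrilaterals spanning two consecutive levels. The
outer face is bounded by the bottom path and the two extreme branches. A bond
through a bottom link $e_1$ can thus be listed as $e_1,\dots,e_m$, where $e_i$
and $e_{i+1}$ lie on a common inner face and only $e_1,e_m$ lie on the outer
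face. There are at most three choices at each step.

The $i$-th inner face has levels at most $i$. Index each cube by the number of
its first leaf. Indices within the $i$-th face differ by at most $\bb^i$, so all
indices along the bond are within $\bb^m$ of those of $e_1$. If $e_m$ is a
bottom link, the leaves on one side are those between $e_1$ and $e_m$. If $e_m$
is on an extreme branch, they are those between $e_1$ and the corresponding end
of the bottom path. In both cases there are at most $2\bb^m$ of them.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}, part 1]
The links across which $\hat s_Qs_Q$ changes form a cut. Decompose it into
disjoint bonds. For each of these bonds that contains a bottom link, call the
leaves on its side with fewer leaves \emph{exposed}. Two leaves with different
values of $\hat s_Qs_Q$ are separated by one of these bonds, so one of them is
exposed. Hence $\hat s_Qs_Q$ is constant over the unexposed leaves.

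Consider one of these bonds, with $m$ links, of which $k$ are wrong upper links.
It has one or two bottom links. On the bond, $\hat s$ violates exactly the links
that are not wrong. Reversing $\hat s$ on one side cannot decrease the objective,
so the wrong links carry at least half of the weight of the bond. If none of its
bottom links is wrong, then $W+(m-1-k)\leq k$, whence $m\geq W$ and $k\geq m/2$.
In any case $m-2-k\leq k+2W$, whence $k\geq m/4$ if $m\geq8W$. So either
\begin{itemize}
\item $m<8W$ and the bond contains a wrong bottom link, or
\item $m\geq W$ and $k\geq m/4$.
\end{itemize}
A wrong upper link has a bad endpoint by Proposition~\ref{prop:coarse}(i), and
degrees in $\mathbb G$ are at most $\bb+3$. Let $E_{e,m}$ be the event that some
bond of size $m$ through the bottom link $e$ has at least $m/(4\bb+12)$ bad
endpoints. Then
\begin{equation}\label{eq:exposed}
\#\{\text{exposed leaves}\}\leq2\bb^{8W}\#\{\text{wrong bottom links}\}
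+\sum_e\sum_{m\geq W}2\bb^m\Ind_{E_{e,m}} .
\end{equation}
Lemma~\ref{lem:bonds} and Proposition~\ref{prop:coarse}(ii) give
$\Prob(E_{e,m})\leq3^m4^me^{-cm\lambda^{1/4}}$, and therefore
\[
\sum_{m\geq W}2\bb^m\Prob(E_{e,m})\leq e^{-c\lambda^{9/8}} .
\]

Call a leaf \emph{defective} if $\mathsf r$ is not applied or fails there, or if
the leaf or its successor is empty. Every wrong bottom link starts at a
defective leaf. Apart from a vanishing proportion of leaves near the boundary,
a leaf is defective with probability at most $3e^{-K\lambda}$.

Being defective, and each event $E_{e,m}$ with $m$ fixed, depend on a
neighbourhood whose size is bounded in $n$. By Chebyshev's inequality, their
frequencies differ from their means by $o_{\Prob}(1)$. The terms $m>m_0$ in
\eqref{eq:exposed} have a mean per leaf that tends to zero as $m_0\to\infty$,
uniformly in $n$. The proportion of exposed or defective leaves is thus at most
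\[
C\bb^{8W}e^{-K\lambda}+e^{-c\lambda^{9/8}}+o_{\Prob}(1).
\]
In all other leaves, every node is correctly labelled up to one global sign.

It remains to count nodes. Let $V_0\geq\Lambda/6$ be the volume of a leaf, and
$N_Q$ the number of nodes in the leaf $Q$. These are independent Poisson
variables with
$\E[N_Q\Ind_{\{N_Q>2\lambda V_0\}}]\leq\lambda V_0e^{-c\lambda^2}$. The leaves
with more than $2\lambda V_0$ nodes therefore hold a proportion at most
$e^{-c\lambda^2}+o_{\Prob}(1)$ of all nodes. It follows that
\[
1-\ov_n\leq\exp\bigl[-K\lambda+C\lambda^{7/8}\bigr]+o_{\Prob}(1).
\]
The estimator does not depend on $K$. Applying this bound with a larger value of
$K<D$ proves the assertion.
\end{proof}

\subsection{Lower bound}
\begin{proof}[Proof of Theorem~\ref{th:main}, part 2]
Realise the edges as $\Ind_{\{U_{XY}\leq p(X,Y)\}}$, with independent uniform
variables $U_{XY}$. Call a pair \emph{sensitive} if $U_{XY}$ lies between
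$\varphi_+(\kappa_{XY})$ and $\varphi_-(\kappa_{XY})$. This does not depend on
the labels, and neither does the edge indicator of a pair that is not sensitive.
Let $\mathcal S$ be the set of nodes in $B_n$ of age above $1-1/\lambda$; it has
spatial intensity one. Let $\mathcal S_0$ consist of the nodes of $\mathcal S$
with no sensitive partner in $\mathcal S$.

Reveal the positions, ages and edges in $B_n$, the auxiliary randomness of the
estimator, the variables $U_{XY}$ within $\mathcal S$, and all labels outside
$\mathcal S_0$. The labels in $\mathcal S_0$ are then conditionally independent.
The conditional law of $\sigma_X$ is its posterior given the marked nodes of
$B_n$ outside $\mathcal S$ and its edges to them. Let $q_X$ be the smaller of
the two posterior probabilities. In either orientation, the errors on
$\mathcal S_0$ are conditionally independent, with probabilities at least $q_X$.
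By Chebyshev's inequality,
\begin{equation}\label{eq:lower}
1-\ov_n\geq\frac2{N_n}\sum_{X\in\mathcal S_0}q_X-o_{\Prob}(1).
\end{equation}

Replace $B_n$ by the ball $B(x,R)$ in the definitions of $q_X$ and of the event
$\{X\in\mathcal S_0\}$. By $L^2$ martingale convergence and integrability of
$\psi$, the mean change in $q_X\Ind_{\{X\in\mathcal S_0\}}$ tends to zero as
$R\to\infty$, uniformly over windows containing that ball. The truncated scores
have finite range and obey a law of large numbers. Hence
$n^{-1}\sum_{\mathcal S_0}q_X$ converges in probability to the Palm mean of the
infinite-volume score, for an age uniform on $(1-1/\lambda,1]$. Given this age,
the number of sensitive partners in $\mathcal S$ is independent of $q_X$, and is
Poisson with mean at most $2\omega_d\int|\psi|$. It therefore suffices to show
that $\E q_X\geq e^{-D\lambda-C\sqrt\lambda}$, uniformly in the age and in $R$.

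Let $m_\pm$ be the densities of the measures $m_{(x,u,\pm1)}$, restricted to
$B(x,R)$ and to ages at most $1-1/\lambda$. Let $P_\pm$ be the Poisson laws with
intensities $\lambda m_\pm$, so that
$\E q_X=\frac12\int\min(\mathrm dP_+,\mathrm dP_-)$. By \eqref{eq:degree},
\[
J:=\tfrac12\int(\sqrt{m_+}-\sqrt{m_-})^2\leq(1-\gamma)D\,\Theta(u)
\leq D+C/\lambda .
\]
Let $P_*$ be the Poisson law with intensity $\lambda\sqrt{m_+m_-}$, and let
$\mathcal L$ be the sum of $\log(m_+/m_-)$ over the points. Since $m_+$ and
$m_-$ have equal mass,
\[
\int\min(\mathrm dP_+,\mathrm dP_-)=e^{-\lambda J}\,\E_*e^{-|\mathcal L|/2}.
\]
Reversing the labels of the points shows that $\E_*\mathcal L=0$. The inequality
$\sqrt{aa'}\log^2(a/a')\leq4(\sqrt a-\sqrt{a'})^2$, which is a form of
$z^2\leq\sinh^2z$, gives $\E_*\mathcal L^2\leq8\lambda J$. By Jensen's
inequality, $\E q_X\geq\frac12\exp[-\lambda J-\sqrt{2\lambda J}]$. Insert this
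in \eqref{eq:lower}, use $N_n/n\to\lambda$, and increase $C$.
\end{proof}

\begin{remark}[Scope of the result]
Theorem~\ref{th:main} is information-theoretic. The calibration and the local
Bayes rules are not claimed to be efficient, and compactness provides no
explicit $\lambda_0$. The exponent is identified, but the correction of order
$o(\lambda)$ is not. Monotonicity is used throughout, in particular in
Lemmas~\ref{lem:mono} and~\ref{lem:orbit}, and we do not claim that the ages can
be hidden at no cost without it. The distinguishability theorem of \cite{BL},
which allows measurable profiles, is a separate result and is not used.
\end{remark}

\appendix
\section{Proof of identifiability (Lemma~\ref{lem:ident})}\label{app:ident}
The two intensities clearly agree. Under $\vartheta'$, the degree of a typical
node is mixed Poisson with parameter $\lambda\bar I'\Theta'(u)$, where $u$ is
uniform and $\bar I',\Theta'$ are given by the integrals in \eqref{eq:degree}.
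This degree must be finite and not identically zero, so $0<\bar I'<\infty$ and
$\gamma'<1$. A mixed Poisson law determines its mixing law. Both parameters are
continuous decreasing functions of $u$, so $\bar I'\Theta'=\bar I\Theta$.
Letting $u\to0$ gives $\gamma'=\gamma$ and $\bar I'=\bar I$.

\paragraph{Recovering the ages by scaling.}
Set $\check u_X=(\gamma\deg(X)/(\lambda\bar I))^{-1/\gamma}$, which is the same
function of the unmarked graph in both models. Keep the nodes with
$\check u_X\leq a$, together with their edges, and give them position
$a^{1/d}x$ and age $\check u_X/a$. If true ages were used, \eqref{eq:scaling}
would show that the result has exactly the law of the graph with observed ages.

Fix a bounded window after scaling, and let $a\to0$. By Chernoff's bound, the
mean number of retained nodes with $u>2a$ is $O(a^{-1}e^{-ca^{-\gamma}})$. The
nodes with $u\leq2a$ are $O(1)$ in mean number, and $\check u_X/u\to1$ in
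probability, uniformly over these ages. The mean number of nodes with
$|u/a-1|\leq\epsilon$ is $O(\epsilon)$. Thus, in either model, the constructed
graph converges in law to the graph with observed ages. The latter consequently
has the same law under $\vartheta$ and $\vartheta'$.

\paragraph{Recovering the profiles.}
Given positions and ages, an edge has probability $\pbar(\kappa)$, so
$\pbar'=\pbar$ almost everywhere. Write
$p=\pbar(\kappa)+\frac12\sigma\tau\psi(\kappa)$ and average over labels. As in
\cite[Section~3.2]{BL}, a triangle has probability
$\prod\pbar(\kappa)+\frac18\prod\psi(\kappa)$, with products over its three
sides. Hence $\prod\psi(\kappa)=\prod\psi'(\kappa)$ for almost every triple.

Take positions $-h\ee,0,h\ee$ and ages $a,1,a$, where $a=2^{-d/(1-\gamma)}$. All
three arguments equal $t=a^\gamma h^d$, which can be any positive number. If $t$
is a continuity point of all four profiles, approximating this triple by typical
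ones gives $\psi(t)^3=\psi'(t)^3$. So $\psi'=\psi$ almost everywhere.\qed

\section{Reliability of clusters (Proposition~\ref{prop:coarse})}
\label{app:coarse}
Fix $Q$ and apply \eqref{eq:scaling} with $a=1/V$. Then $Q$ is a unit cube,
$Q^*$ has sides between $1$ and $3$, ages become $w=Vu$, and the intensity is
unchanged. Note that $V\geq\Lambda/6$, and that $1/\varepsilon$ grows faster
than every power of $M$ and more slowly than every positive power of $\lambda$.

Let $\mathcal U=Q^*\times[1,M^5]$. Partition it into boxes, called \emph{cells},
with sides in $[\varepsilon/2,\varepsilon]$. Write $p_X$ for the vector
$(p(X,Z))_{Z\in S^+\cap\mathcal U}$. For a large constant $C_0$, declare $Q$
\emph{good} if the following conditions hold.
\begin{enumerate}[label=\textbf{(G\arabic*)},leftmargin=1.3cm]
\item Every node in $Q^*$ has $\tilde w/w\in[1/C_0,C_0]$ if
$1\leq w\leq\sqrt V$, has $\tilde w\leq C_0$ if $w<1$, and has
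$\tilde w\geq\sqrt V/C_0$ if $w>\sqrt V$.
\item Every cell $\mathcal C$ contains between $\lambda|\mathcal C|/4$ and
$\lambda|\mathcal C|$ nodes of each label.
\item For distinct $X,Y\in S^+\cap\mathcal U$, the number of their common
neighbours in $S^+\cap\mathcal U$ is within $\varepsilon^{2/3}\lambda$ of
$\langle p_X,p_Y\rangle$.
\end{enumerate}
Under (G1) we have $S^+\subset\mathcal U$, so (G3) concerns $N(X,Y)$.

\subsection{Clusters of a good cube}
For $X\in\mathcal U$ and a cell $\mathcal C$, let $o_X(\mathcal C)$ be the larger
of the oscillations of $\varphi_+(\kappa_{X'Z})$ and $\varphi_-(\kappa_{X'Z})$,
as $Z$ ranges over $\mathcal C$ and $X'$ over the cell of $X$ and the cells
touching it. Then
\begin{equation}\label{eq:osc}
\sum_{\mathcal C}|\mathcal C|\,o_X(\mathcal C)\leq M^C\varepsilon .
\end{equation}
Indeed, $\kappa^{1/d}$ is $M^C$-Lipschitz on $\mathcal U^2$, and the image of
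Lebesgue measure on $\mathcal U$ under $Z\mapsto\kappa_{XZ}^{1/d}$ has density
at most $M^C$. It remains to use
$\int|\Psi(r-\eta)-\Psi(r+\eta)|\dd r\leq2\eta$, valid for every monotone
$\Psi:\R\to[0,1]$, with $\Psi(r)=\varphi_\pm((r\vee0)^d)$.

If $X,X'$ have the same label and lie in the same or in touching cells, (G2) and
\eqref{eq:osc} give
\begin{equation}\label{eq:twins}
\|p_X-p_{X'}\|_1\leq\varepsilon^{2/3}\lambda .
\end{equation}
If both belong to $S$, they are similar by (G3), since
$3\varepsilon^{2/3}\lambda<\sqrt\varepsilon\Lambda$. All nodes in the cells
meeting $Q^*\times[M^{5/4},M^{11/4}]$ belong to $S$, and each such cell contains
both labels. Hence the nodes of one label with $w\in[M^{5/4},M^{11/4}]$ lie in a
single cluster.

Now let $X,Y\in S$ have opposite labels. The age $w$ of $X$ lies in
$[M/C_0,C_0M^3]$. All nodes in the cells meeting $A=Q^*\times[w/2,w]$ belong to
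$S^+$. By (G2), \eqref{eq:osc} and the second inequality of
Lemma~\ref{lem:mono},
\[
\|p_X-p_Y\|_1\geq\frac\lambda4\int_A|\psi(\kappa_{XZ})|\dd Z
-M^C\varepsilon\lambda\geq c\lambda .
\]
For the last step, $Q^*$ contains an orthant of the ball of radius
$(2t_2/w)^{1/d}$ around $x$, and $w/2\leq g\leq w$ on $A$. The integral is
therefore at least $2^{-d-1}\omega_d\int_{t_1}^{t_2}|\psi|$. Since
$|S^+|\leq C\lambda M^5$, the Cauchy--Schwarz inequality gives
$\|p_X-p_Y\|_2^2\geq c\lambda/M^5$.

Choose $X'\neq X$ and $Y'\neq Y$ with the same cells and labels as $X$ and $Y$.
They belong to $S^+\setminus\{X,Y\}$. By (G3) and \eqref{eq:twins},
\[
[N(X,X')-N(Y,X')]-[N(X,Y')-N(Y,Y')]
\geq\|p_X-p_Y\|_2^2-6\varepsilon^{2/3}\lambda>2\sqrt\varepsilon\Lambda .
\]
So $X$ and $Y$ are not similar, and every cluster carries a single label.

By (G1) and (G2), a good cube contains a node with
$\tilde w\in[M^{3/2},M^{5/2}]$, and its representative has
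$w\in[M^{3/2}/C_0,C_0M^{5/2}]$. In the units of its parent, this age is
multiplied by $2^d$. In both units it lies in $[M^{5/4},M^{11/4}]$, which proves
(i).

\subsection{Joint probability of bad cubes}
\paragraph{Condition (G1).}
We have $\varepsilon^dV\geq V^\gamma$, so both bounds in (Deg) apply to $\deg_Q$
for $u\geq1/V$. For these ages $u^{\gamma/\tilde\gamma}/u$ is bounded above and
below, by \eqref{eq:accurate} and $V\leq n$. Use Chernoff's bound for
$u\in[V^{-1},V^{-1/2}]$, and monotonicity in $u$ outside this interval. For a
suitable $C_0$, Mecke's formula shows that (G1) fails with probability at most
$C\lambda Ve^{-c\lambda V^{\gamma/2}}\leq e^{-c'\lambda V^{\gamma/2}}$.

Among any $k$ cubes, some level $j$ contains at least $ck\bb^{-j\gamma/2}$,
because $\sum_j\bb^{-j\gamma/2}<\infty$. A fraction at least $3^{-d}$ of these
have disjoint boxes $Q^*$, so their failures are independent. As $V\geq\bb^j$ at
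level $j$, all $k$ cubes violate (G1) with probability at most
$e^{-c\lambda k}$.

\paragraph{Conditions (G2) and (G3).}
In the original units, the region of $Q$ is
$\mathcal U_Q=Q^*\times[1/V,M^5/V]$. It meets the regions of at most $CM^5$
other cubes. Any $k$ cubes thus include at least $ck/M^5$ with pairwise disjoint
regions. For these, the events (G2) are independent. By Chernoff's bound, each
fails with probability at most
$M^C\varepsilon^{-d-1}e^{-c\lambda\varepsilon^{d+1}}\leq e^{-\sqrt\lambda}$.

Condition on all marked nodes and on all edge indicators, except those of pairs
lying in one selected region $\mathcal U_Q$ at distance greater than
$\varepsilon V^{1/d}$. Since the regions are disjoint, this determines
$S^+\cap\mathcal U_Q$ for every selected cube. The events (G3) are then
conditionally independent.

Suppose that (G2) holds, and fix $X,Y$. At most
$C\lambda\varepsilon^dM^5\leq\varepsilon^{2/3}\lambda/2$ nodes of $\mathcal U_Q$
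lie within distance $\varepsilon V^{1/d}$ of $X$ or $Y$. The other nodes $Z$ are
common neighbours independently, with probabilities $p(X,Z)p(Y,Z)$. By
Hoeffding's inequality and a union bound over pairs, (G3) fails with conditional
probability at most
$C\lambda^2M^{10}e^{-c\lambda\varepsilon^{4/3}/M^5}\leq e^{-\sqrt\lambda}$.
Hence all $k$ cubes violate (G2) or (G3) with probability at most
$(2e^{-\sqrt\lambda})^{ck/M^5}$.

If $k$ cubes are bad, then at least half of them violate (G1), or at least half
violate (G2) or (G3). The probability of this is at most
\[
2^k\bigl[e^{-c\lambda k}+(2e^{-\sqrt\lambda})^{ck/M^5}\bigr]
\leq e^{-k\lambda^{1/4}},
\]
which proves (ii).\qed

\end{document}
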